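\documentclass{llncs}
\usepackage{amsfonts,amsmath}
\usepackage{fullpage}
\newcommand{\pr}[2]{\ensuremath{\langle #1,#2\rangle}}
\newcommand{\eps}{\varepsilon}

\title{Two-Agent Scheduling up to a Few Jobs:\\ A Parameterized Analysis of Outsourcing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Two agents share one machine, and the second agent owns only $k$ jobs. Each agent has a bound on its weighted sum of completion times, its weighted number of tardy jobs, or its weighted number of just-in-time jobs. Of the nine resulting problems, Hermelin, Kubitza, Shabtay, Talmon and Woeginger showed two to be fixed-parameter tractable in $k$ without further restrictions. We ask how many jobs of the first agent must be outsourced, at no cost, before every feasible instance can be scheduled within both bounds in fixed-parameter time. Assuming FPT${}\neq{}$W[1], a constant number suffices for exactly seven of the problems, and we determine the least constant for each: it is $0$, $1$ or $2$. The eighth problem needs exactly $k+1$ jobs, and the ninth needs between $\lceil k/2\rceil$ and $k$. Our lower bounds include W[1]-hardness of the two problems whose parameterized complexity those authors left open.
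\end{abstract}

\section{Introduction}

In multi-agent scheduling, several parties compete for a machine, and each judges a schedule only by what happens to its own jobs. Often the parties are of unequal size, as when a plant with a long list of orders admits a few jobs of an outside customer. Hermelin \emph{et al.}~\cite{HKSTW} modeled this situation by taking the number $k$ of jobs of the second agent as a parameter. They considered three criteria for each agent, and hence nine problems. With arbitrary weights and processing times, two of these turned out to be fixed-parameter tractable (FPT), six are NP-hard already for $k\le1$, and one remained open.

Their other positive results restrict the data, for example to unit weights. A planner cannot choose the data. However, a large agent can usually hand one or two of its many jobs to a subcontractor. This suggests a different measure of the distance to tractability:

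\begin{quote}
\emph{How many jobs of the large agent must an FPT algorithm be allowed to outsource, if it has to meet the bounds of both agents on every feasible instance?}
\end{quote}

The bounds themselves are not relaxed, and the small agent gives up nothing. One expects about $k$ jobs to be needed, since each job of the small agent creates a boundary at which some job of the large agent may fail to fit. We show that for most of the nine problems the answer does not depend on $k$.

\subsection{Our contribution}

Write $C$, $U$ and $E$ for the weighted sum of completion times, the weighted number of tardy jobs, and the weighted number of just-in-time (JIT) jobs. Let \pr{X}{Y} be the problem where agent~1 has criterion $X$ and agent~2 has criterion $Y$. The problems \pr{E}{U} and \pr{E}{E} need no outsourcing~\cite{HKSTW}. For the other seven we prove the following, where all lower bounds hold unless FPT${}={}$W[1].
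\begin{enumerate}
\item \emph{One job} is necessary and sufficient for \pr{C}{C}, \pr{C}{U}, \pr{U}{U} and \pr{E}{C}. For the first three, necessity is known from~\cite{HKSTW}.
\item \emph{Two jobs} are necessary and sufficient for \pr{U}{C}.
\item \emph{No constant} suffices for \pr{U}{E} or \pr{C}{E}. The former needs exactly $k+1$ jobs. For the latter we only locate the answer between $\lceil k/2\rceil$ and $k$.
\end{enumerate}

The main algorithm is the one for \pr{C}{U}, where a single outsourced job pays for the errors made at all $k$ boundaries. The lower bounds answer the first two open problems of~\cite{HKSTW}. We show that \pr{U}{C} is W[1]-hard even if all weights are $1$ and the jobs of agent~2 are identical, and that \pr{E}{C} is W[1]-hard even if agent~2 has unit weights. Under the Exponential Time Hypothesis (ETH), the exponent of the $n^{O(k)}$-time algorithm in~\cite{HKSTW} for \pr{U}{C} with unit weights for agent~1 is optimal up to a constant factor.

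Sections~\ref{sec:C}, \ref{sec:U} and~\ref{sec:E} treat the three criteria of agent~1 in turn. Table~\ref{tab} collects the results.

\subsection{Related work}

The two-agent model we use is due to Agnetis \emph{et al.}~\cite{AMPP}. When $k$ is unbounded, Chen, Yuan and Gao~\cite{CYG} proved that \pr{U}{C} is NP-hard with unit weights and identical jobs for agent~2, and Shabtay, Dover and Kaspi~\cite{SDK} proved that \pr{E}{C} is NP-hard. Neither result excludes an FPT algorithm.

Jobs are also discarded in scheduling with rejection or with outliers~\cite{GKKS,MW}. There the optimum may discard jobs too, whereas we compete with a schedule of all jobs. Our guarantee is closer to fairness ``up to one good''~\cite{Budish}, and to the FPT algorithm for bin packing with one extra bin~\cite{JKMS}. Once the early jobs of agent~2 are fixed, the approximation scheme of Megow and Verschae~\cite{MV} applies to \pr{C}{U}. It does not give our result, since removing a job may save only an $O(1/n)$ fraction of the cost.

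The closest work in technique is that of Buchem \emph{et al.}~\cite{BRVW} on additive approximation schemes for load balancing. From it we take the idea of assigning jobs fractionally while keeping the number of jobs from each class integral. Their rounding violates the load bounds slightly. Ours has to keep the load bounds exactly and to control a quadratic objective. We credit other known techniques where they are used.

\section{Preliminaries}

\subsection{Scheduling notation and problem definitions}

Agent~1 has jobs $j=1,\dots,n$, with processing times (or lengths) $p_j$, weights $w_j$ and, where relevant, due dates $d_j$. Agent~2 has jobs $J^{(2)}_1,\dots,J^{(2)}_k$, with lengths $q_h$, weights $v_h$ and due dates $e_h$. These are positive integers given in binary. We put $Q_h=q_1+\dots+q_h$. The \emph{density} of a job is its weight divided by its length.

Jobs run without preemption on one machine, starting at time $0$, and $C_j$ is the completion time of job $j$. A job is \emph{tardy} if it completes after its due date, \emph{early} otherwise, and \emph{JIT} if it completes exactly at its due date. Agent $i$ has an integer bound $A_i\ge0$, which is an upper bound for criteria $C$ and $U$ and a lower bound for $E$. A schedule of all jobs that meets both bounds is \emph{feasible}, and so is an instance that has one.

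\begin{definition}
An \emph{$r$-feasible schedule} outsources at most $r$ jobs of agent~1 and schedules all other jobs so that both bounds are met. An outsourced job uses no machine time. It contributes $0$ under criteria $C$ and $U$, and counts as JIT under criterion $E$. An algorithm solves a problem \emph{up to $r$ jobs} if it returns an $r$-feasible schedule for every feasible instance.
\end{definition}

Since $r$-feasibility is easy to test, an algorithm may \emph{guess} a value by trying all options. We always analyze it on a feasible instance and with correct guesses.

We use two standard facts. By Smith's rule~\cite{Smith}, any order of non-increasing density minimizes the weighted sum of completion times. Next, suppose that neither agent has criterion $E$. Then we may assume that there is no idle time, that tardy jobs come last, and that the early jobs of an agent with criterion $U$ follow any fixed order of non-decreasing due dates (EDD). Indeed, an early job can be moved directly behind a later early job whose due date is not larger, and this delays no other job.

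\subsection{Basic concepts in parameterized complexity theory}

An algorithm is FPT if it runs in time $f(k)\,|I|^{O(1)}$ on an instance $I$, for a computable function $f$. See~\cite{Cygan} for the class W[1] and for ETH, and recall that FPT${}\neq{}$W[1] implies P${}\neq{}$NP. By Lenstra's theorem~\cite{Lenstra}, a feasible point of a mixed integer linear program (MILP) can be found in FPT time with respect to the number of integer variables.

We call a problem NP-hard or W[1]-hard \emph{up to $r$ jobs} if there is a reduction of the corresponding kind that maps yes-instances to feasible instances, and no-instances to instances without an $r$-feasible schedule. We reduce from two problems.

\begin{definition}[\textsc{Partition}]
Given positive integers $x_1,\dots,x_N$ of sum $2z$, decide whether some of them sum to $z$.
\end{definition}

\begin{definition}[$k$-\textsc{Sum}]
Given an integer $z\ge1$ and nonempty sets $X_1,\dots,X_k\subseteq\{0,\dots,z\}$, decide whether $x_1+\dots+x_k=z$ for some $x_h\in X_h$.
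\end{definition}

\textsc{Partition} is NP-complete~\cite{Karp}. The $k$-\textsc{Sum} problem is W[1]-hard in $k$~\cite{ALW,DF}, and under ETH it has no $f(k)\,|I|^{o(k)}$-time algorithm~\cite{PW}.

\section{Weighted Sum of Completion Times}
\label{sec:C}

All three problems in this section are NP-hard for $k=1$~\cite[Theorem~1]{HKSTW}, so at least one job has to be outsourced. We show that one is enough unless agent~2 has criterion $E$.

We will use \emph{fractional schedules}, in which the jobs of agent~1 may be cut into pieces. A piece that is a fraction $\xi$ of job $j$ has length $\xi p_j$ and weight $\xi w_j$. As with mean busy times~\cite{GQSSW}, the \emph{cost} of such a schedule is
\[
\frac12\sum_jp_jw_j+\sum_{\text{pieces}}(\text{weight of the piece})\cdot(\text{midpoint of the piece}).
\]
An uninterrupted job contributes exactly $w_jC_j$, and cutting a piece in place does not change the cost. The term of a piece equals its density times the integral of $t$ over its interval. Hence the cheapest way to put given jobs into a given set of time intervals is to fill the intervals from the left in order of non-increasing density.

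\subsection{A polynomial-time algorithm up to one job for \pr{C}{C}}

We use the Lagrangian relaxation of the problem~\cite{APP}. Let $F_1$ and $F_2$ be the costs of the two agents. For $\lambda>0$, Smith's rule minimizes $F_1+\lambda F_2$ by merging the two job lists according to the values $w_j/p_j$ and $\lambda v_h/q_h$. Let $\lambda$ grow from $0$ to $\infty$, and resolve ties between the agents one adjacent swap at a time. This yields schedules $\sigma_0,\dots,\sigma_{nk}$, where $\sigma_0$ minimizes $F_1$ and $\sigma_{nk}$ minimizes $F_2$. Consecutive schedules differ by swapping two adjacent jobs of different agents, and they are optimal for a common $\lambda>0$.

Take the first $t$ with $F_2(\sigma_t)\le A_2$. If $t=0$, then $\sigma_0$ is feasible. Otherwise $F_2(\sigma_{t-1})>A_2$. As the instance is feasible, $F_1(\sigma_{t-1})+\lambda F_2(\sigma_{t-1})\le A_1+\lambda A_2$ for some $\lambda>0$, and so $F_1(\sigma_{t-1})\le A_1$. Deleting the swapped job of agent~1 from $\sigma_{t-1}$ or from $\sigma_t$ gives the same sequence, which therefore meets both bounds.

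\begin{theorem}
\label{thm:CC}
The \pr{C}{C} problem is solvable up to one job in polynomial time.
\end{theorem}

\subsection{An FPT algorithm up to one job for \pr{C}{U}}
\label{sec:CU}

We outsource the job whose removal saves the most. We then schedule the remaining jobs with an additive error no larger than this saving, by rounding a solution of an MILP.

\paragraph{Slots.}
Guess the early jobs of agent~2 and ignore its other jobs, which go last. From now on $k$ counts the early jobs, numbered in EDD order. They divide the schedule into $m=k+1$ \emph{slots} $0,\dots,k$, where slot $h\ge1$ directly follows $J^{(2)}_h$. Put
\[
D_0=0,\qquad D_h=\min_{g\ge h}(e_g-Q_g)\ \ (1\le h\le k),\qquad D_{k+1}=\infty,\qquad \tau_h=D_h+Q_h .
\]
A schedule without idle time, possibly fractional, is \emph{valid} if for each $h$ at most $D_h$ units of work of agent~1 precede slot $h$. This holds exactly when all $k$ jobs are early. In a valid schedule, slot $h$ starts by time $\tau_h$.

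\paragraph{The outsourced job.}
The \emph{impact} of job $j$ in a schedule is $w_jC_j$ plus $p_j$ times the weight of the jobs of agent~1 after $j$. It is the amount agent~1 saves when $j$ is deleted and the gap is closed. Fix a feasible schedule. Guess a job of maximum impact, and a power of two $\Delta\le2A_1$ such that this impact lies in $(\Delta/2,\Delta]$. Outsource that job, and let $n$ count the remaining jobs. We may assume $n\ge1$.

Keep these jobs in their order, and let $c_j$ be their total length up to and including $j$. Put $j$ into the slot $h$ with $D_h<c_j\le D_{h+1}$. This moves no job to a later slot. The resulting schedule $\sigma$ is valid, costs at most $A_1-\Delta/2$, and has all impacts at most $\Delta$.

In $\sigma$, let $P_h$ be the work of agent~1 before slot $h$, and let $W_h$ be the weight in slot $h$. Define
\[
\mu_{ij}=\min\{p_iw_j,\,p_jw_i\},\qquad \ell(j)=\max\{h\le k: w_j\tau_h\le\Delta\}.
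\]

\begin{lemma}
\label{lem:sigma}
For all jobs $j$ and slots $h$: (i) $\sum_i\mu_{ij}\le\Delta$; (ii) the slot of $j$ in $\sigma$ is at most $\ell(j)$; (iii) $D_hW_h\le n\Delta$ and $(D_h-P_h)W_h\le\Delta$.
\end{lemma}

\begin{proof}
For (i), bound $\mu_{ij}$ by $p_jw_i$ if $i$ follows $j$ in $\sigma$, and by $p_iw_j$ otherwise. The sum is at most the impact of $j$. A job $j$ in slot $h$ has $w_j\tau_h\le w_jC_j\le\Delta$, which gives (ii) and the first part of (iii). If slot $h$ is nonempty, its first job $j$ has $p_j>D_h-P_h$ and impact at least $p_jW_h$. This gives the second part. \qed
\end{proof}

\paragraph{The relaxation.}
Let $\eps=1/(16m^2)$. Put $L_0=0$, and for $h\ge1$ guess a number $L_h$ with
\begin{equation}
\label{eq:L}
P_h\le L_h\le D_h\qquad\text{and}\qquad (L_h-P_h)W_h\le\eps\Delta .
\end{equation}
By Lemma~\ref{lem:sigma}(iii), $L_h=D_h$ works if $D_h-P_h\le\eps D_h/n$. Otherwise, round $D_h-P_h$ down to a number of the form $D_h(1+\eps)^{-i}$, and subtract this number from $D_h$. Thus there are $O(\eps^{-1}\log(n/\eps))$ options for each $L_h$. Since $(\ln n)^k\le k!\,n$, all combinations can be tried in FPT time.

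Number the jobs by non-increasing density $\rho_j=w_j/p_j$, and put $\rho_{n+1}=0$. For $y\in\mathbb{R}^n$ let
\begin{equation}
\label{eq:norm}
\|y\|^2=\sum_{i,j}\mu_{ij}y_iy_j=\sum_j(\rho_j-\rho_{j+1})\Big(\sum_{i\le j}p_iy_i\Big)^2 .
\end{equation}
Let $x_{jh}$ be the fraction of job $j$ in slot $h$, and let $x_h=(x_{1h},\dots,x_{nh})$. We require
\begin{align}
&x_{jh}\ge0,\qquad \sum_hx_{jh}=1,\qquad x_{jh}=0\ \text{ for }h>\ell(j),\label{eq:assign}\\
&\sum_{g<h}\sum_jp_jx_{jg}\le L_h\quad\text{for all }h.\label{eq:load}
\end{align}
The \emph{schedule of $x$} runs the pieces of each slot in index order, without idle time. It is valid, and slot $h$ starts by time $L_h+Q_h$. Its cost is therefore at most
\[
G(x)=\frac12\sum_jp_jw_j+\sum_{h,j}(L_h+Q_h)w_jx_{jh}+\frac12\sum_h\|x_h\|^2 ,
\]
a convex quadratic function of the kind used by Skutella~\cite{Skutella}.

Call job $j$ \emph{light} if $w_j\tau_{\ell(j)}\le\eps\Delta$, and \emph{heavy} otherwise. Heavy jobs with the same $\ell(j)$ have weights within a factor $1/\eps$. So the heavy jobs can be divided into at most $\kappa=k\lceil\log_{1+\eps}(1/\eps)\rceil$ \emph{classes}, such that the jobs of a class have the same $\ell(j)$ and weights within a factor $1+\eps$. Let $\Lambda$ be an integer depending only on $k$, to be fixed in Lemma~\ref{lem:few}. We \emph{pin} the $\Lambda$ longest jobs of each class, or all its jobs if it has fewer, and require
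\begin{equation}
\label{eq:int}
\sum_{j\in K}x_{jh}\in\mathbb{Z}\ \text{ for every class $K$ and slot $h$},\qquad x_{jh}\in\{0,1\}\ \text{ for pinned $j$}.
\end{equation}

\begin{lemma}
\label{lem:milp}
A solution $x$ of \eqref{eq:assign}--\eqref{eq:int} with $G(x)\le A_1-\Delta/2+m\eps\Delta$ can be found in FPT time.
\end{lemma}

\begin{proof}
The assignment given by $\sigma$ satisfies the constraints. By Smith's rule and~\eqref{eq:L}, its $G$-value is at most $A_1-\Delta/2+k\eps\Delta$.

Let $s=mn/\eps$. Each square $u^2$ that enters $G$ through~\eqref{eq:norm} has $u\in[0,c]$, where $c=\sum_{i\le j}p_i$. Replace it by the maximum of its tangents at $0,c/s,2c/s,\dots,c$. This lowers the square by at most $c^2/s^2$. We get a convex piecewise linear function $G'$ with
\[
0\le G-G'\le m\|(1,\dots,1)\|^2/s^2\le mn\Delta/s^2\le\eps\Delta .
\]
The condition $G'(x)\le A_1-\Delta/2+k\eps\Delta$ can be written with one additional real variable per square. Together with \eqref{eq:assign}--\eqref{eq:int}, it gives a feasible MILP with at most $m\kappa(\Lambda+1)$ integer variables. Apply Lenstra's theorem. \qed
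\end{proof}

\paragraph{Rounding.}
A job is \emph{split} if it meets more than one slot. Rounding a split heavy job will cost $O(\eps\Delta)$. We therefore need a bound on the number of such jobs that does not grow with the number of classes.

\begin{lemma}
\label{lem:few}
For a suitable $\Lambda$, computable from $k$, any solution $x$ of \eqref{eq:assign}--\eqref{eq:int} can be turned in polynomial time into a solution $x'$ with $G(x')\le G(x)+2\eps\Delta$ and at most $2m^2$ split heavy jobs.
\end{lemma}

\begin{proof}
Let $w$ be the least weight in a class $K$. If $i,j\in K$ and $p_i\ge p_j$, then $\mu_{ij}\ge p_jw$. Lemma~\ref{lem:sigma}(i) thus gives
\begin{equation}
\label{eq:short}
p_jw\le\Delta/t\qquad\text{if at least $t$ jobs of $K$ have length at least $p_j$.}
\end{equation}
We modify $x$ in two stages. Both preserve~\eqref{eq:assign}, the load of every slot, the class counts in~\eqref{eq:int}, and the assignment of all unsplit jobs. Both use the identity
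\[
G(x+y)=G(x)+\nabla G(x)\cdot y+\frac12\sum_h\|y_h\|^2 .
\]

\emph{Stage 1.} Let $M\ge9$ be an integer. Fix a class $K$ and slots $a<b$, and let $N$ be the number of jobs of $K$ that meet both slots. While $N>M$, do the following. By~\eqref{eq:short}, the $\lceil N/2\rceil$ shortest of these jobs have $(p_j,w_j)\in[0,2\Delta/(Nw)]\times[w,2w]$. Divide this rectangle into $s\times s$ equal cells, where $s=\lfloor\sqrt N/3\rfloor$. Since $2s^2<N/2$, some cell $[p^-,p^+]\times[w^-,w^+]$ contains three of the jobs.

Choose a vector $y\ne0$, supported on these three jobs, with $\sum_jy_j=\sum_jp_jy_j=0$. We add $y$ to $x_a$ and subtract it from $x_b$. The sign of $y$ is chosen so that the gradient term is at most $0$. Its scale is the largest that keeps $x$ non-negative. Then $|y_j|\le1$, the number $N$ decreases, and $G$ grows by at most $\|y\|^2$.

The nine values $\mu_{ij}$ of the three jobs lie in $[p^-w^-,p^+w^+]$, an interval of length
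\[
(p^+-p^-)w^++p^-(w^+-w^-)\le\frac{6\Delta}{Ns}.
\]
As $\sum_jy_j=0$, we obtain
\[
\|y\|^2=\sum_{i,j}(\mu_{ij}-p^-w^-)y_iy_j\le\frac{54\Delta}{Ns}=O(\Delta N^{-3/2}).
\]
Summing over $N>M$, the loop increases $G$ by $O(\Delta/\sqrt M)$.

Run the loop for all $K$, $a$ and $b$, with $M=M(k)$ so large that the total increase $O(\kappa m^2\Delta/\sqrt M)$ is at most $\eps\Delta$. No zero variable ever becomes positive, so at most $M'=\kappa m^2M$ heavy jobs remain split. Each move multiplies the common denominator of $x$ by an integer of at most $\max_jp_j$, so the numbers keep polynomial size.

\emph{Stage 2.} Now let $x$ be the result of Stage~1. Consider the polytope of all vectors that satisfy~\eqref{eq:assign}, agree with $x$ outside its split heavy jobs, and have the same slot loads and class counts as $x$. Let $x'$ be a vertex that minimizes $\nabla G(x)\cdot x'$. Split heavy jobs are not pinned, so by~\eqref{eq:short} any two of them satisfy
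\[
\mu_{ij}\le\sqrt{p_iw_i\,p_jw_j}\le2\Delta/\Lambda .
\]
Hence $G(x')-G(x)\le m(M')^2\Delta/\Lambda$. This is at most $\eps\Delta$ for $\Lambda=1+m(M')^2/\eps$.

It remains to count the split heavy jobs of $x'$. Form the bipartite graph with an edge between a job $j\in K$ and the pair $(K,h)$ whenever $0<x'_{jh}<1$, and omit isolated nodes. The variables at each node have an integer sum, so all degrees are at least $2$. Adding $+1$ and $-1$ alternately along a cycle preserves these sums. If the cycle space had dimension greater than $m$, some nonzero combination of such changes would also preserve the $m$ slot loads, and $x'$ would not be a vertex.

So the dimension is at most $m$. Every component contains a cycle, hence there are at most $m$ components. A component involves a single class, so there are at most $m^2$ nodes $(K,h)$. If there are $S$ job nodes, then there are at least $2S$ edges, and $m\ge2S-(S+m^2)$. Thus $S\le2m^2$. \qed
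\end{proof}

\begin{lemma}
\label{lem:round}
From $x'$ one can compute in polynomial time a valid non-preemptive schedule of cost at most $G(x')+5m^2\eps\Delta$.
\end{lemma}

\begin{proof}
Start with the schedule of $x'$. Every piece of job $j$ ends by time $\tau_{\ell(j)}+\sum_{i\le j}p_i$. Since $p_iw_j=\mu_{ij}$ for $i\le j$, this time is at most $2\Delta/w_j$. So the pieces of any one job contribute at most $2\Delta$ to the cost. After each change below we close all gaps.

\emph{Heavy jobs.} This step resembles the rounding of Shmoys and Tardos~\cite{ST}. Fix a class, and list the pieces of its split jobs in time order. Cut them further so that they form consecutive groups, each of total fraction $1$. By~\eqref{eq:int}, each group lies within one slot. Give all pieces of the $t$-th group, with their fractions unchanged, to the $t$-th shortest split job of the class.

Each prefix of the list keeps its total fraction and now consists of the shortest jobs, so it does not get longer. Hence no piece of any job starts or ends later, and the schedule stays valid. The weight of a reassigned piece grows by a factor of at most $1+\eps$. Over all classes, the cost grows by at most $2m^2\cdot2\eps\Delta$.

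\emph{Light jobs.} For each $\ell$, take the time occupied by the light jobs with $\ell(j)=\ell$, and refill it with the same jobs in order of non-increasing density. The cost does not grow, and these jobs still use only slots up to $\ell$. Each job of agent~2 now separates the pieces of at most one of them. So at most $mk\le m^2$ light jobs are split in total.

For each split light job $j$, move its pieces from earlier slots to the beginning of the last slot $h$ that it meets. Nothing else is delayed, so the schedule stays valid. The moved pieces end by the former start of slot $h$, which is at most $\tau_h\le\tau_{\ell(j)}$. The move therefore costs at most $w_j\tau_{\ell(j)}\le\eps\Delta$.

Now every job lies within one slot. Sorting each slot by job index makes the schedule non-preemptive and does not increase its cost. \qed
\end{proof}

By Lemmas~\ref{lem:milp}--\ref{lem:round}, we obtain a valid schedule of cost at most
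\[
A_1-\Delta/2+(m+2+5m^2)\eps\Delta\le A_1-\Delta/2+8m^2\eps\Delta=A_1 .
\]

\begin{theorem}
\label{thm:CU}
The \pr{C}{U} problem is solvable up to one job in FPT time with respect to $k$.
\end{theorem}

\subsection{The \pr{C}{E} problem}

A JIT job cannot move forward when a job before it is removed. This lets us place several independent copies of a \textsc{Partition} instance $x_1,\dots,x_N$ in one schedule.

For an integer $t\ge0$, put $s=t+1$. The \emph{block at $t$} consists of $N$ jobs of agent~1, of lengths $sx_1,\dots,sx_N$, and one job of agent~2, of length $1$ and due date $t+sz+1$. The \emph{end} of the block is $t'=t+2sz+1$.

\begin{lemma}
\label{lem:block}
For a yes-instance, the block can be scheduled within $(t,t']$ so that its job of agent~2 is JIT. For a no-instance, this is impossible even within $(0,t']$.
\end{lemma}

\begin{proof}
For a yes-instance, put one half on each side of the JIT job. Conversely, the space before that job is $t+sz<s(z+1)$, and the space after it is $sz$. So the numbers $x_i$ on each side sum to at most $z$, and hence to exactly $z$. \qed
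\end{proof}

\begin{theorem}
\label{thm:CE}
The \pr{C}{E} problem is solvable up to $k$ jobs in $2^k|I|^{O(1)}$ time. For every fixed $k\ge1$, it is NP-hard up to $\lceil k/2\rceil-1$ jobs.
\end{theorem}

\begin{proof}
Guess the JIT jobs of agent~2, and put its other jobs last. Fill the free time with the jobs of agent~1, preemptively and in order of non-increasing density. This is a cheapest fractional schedule, so it costs at most $A_1$. Outsource the at most $k$ interrupted jobs.

For hardness, let $b=\lfloor k/2\rfloor$, $R=2(kN+2)(z+1)$ and $t_0=0$. For $h=1,\dots,b$, create the block at $t_{h-1}$, let $t'_h$ be its end, and put $t_h=Rt'_h$. Its jobs of agent~1 get weight $(z+1)/t_h$. Add a job of agent~2 that is JIT exactly when it occupies $(t'_h,t_h]$.

If $k$ is odd, put $s=t_b+1$, $t'=t_b+sz$ and $t=Rt'$. Add a job of agent~2 with JIT interval $(t',t]$, and a \emph{last group} of $N$ jobs of agent~1 with lengths $sx_i$ and weights $x_i/t$. Agent~2 has unit weights and $A_2=k$. Set $A_1=z+1/2$, and scale $A_1$ and the weights of agent~1 to integers. We argue with the unscaled values.

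For a yes-instance, schedule the blocks by Lemma~\ref{lem:block}, each at cost at most $N(z+1)/R$. Put one half of the last group into $(t_b,t']$ and the other half directly after $t$, at cost at most $z+2z/R$. The total is at most $z+1/2$.

For a no-instance, suppose that all jobs of agent~2 are JIT and fewer than $\lceil k/2\rceil$ jobs are outsourced. Then some block, or the last group, loses no job. If it is block $h$, one of its jobs of agent~1 completes after $t'_h$, hence after $t_h$, and costs at least $z+1$. If it is the last group, the numbers $x_i$ of its jobs before $t'$ sum to at most $z$, and hence to at most $z-1$. Its other jobs complete after $t$ and cost at least $z+1$. In both cases $A_1$ is exceeded. \qed
\end{proof}

\section{Weighted Number of Tardy Jobs}
\label{sec:U}

These problems are NP-hard even without agent~2~\cite{Karp}, so again one job is necessary. The three criteria of agent~2 lead to three different answers.

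\subsection{FPT algorithms for \pr{U}{C} and \pr{U}{U}}

We use classical rounding and dynamic programming~\cite{Sahni}. Given a budget $A>0$ and a \emph{charge} $\alpha\ge0$, the \emph{rounded charge} is $\lfloor\alpha n^2/A\rfloor$. Our charges are integers, so a budget of $0$ may be replaced by $1/2$.

\begin{lemma}
\label{lem:charge}
If $n$ charges sum to at most $A$, their rounded values sum to at most $n^2$. If the rounded values sum to at most $n^2$, then the charges other than a largest one sum to at most $A$.
\end{lemma}

\begin{proof}
The first claim is immediate. In the second, the charges sum to at most $(1+1/n)A$, and a largest one is at least a $1/n$ fraction of their sum. \qed
\end{proof}

For \pr{U}{C}, guess the order of the jobs of agent~2, and number the jobs of agent~1 in EDD order. Each job $j$ has two charges. If it is tardy, they are $\alpha_j=w_j$ and $\beta_j=0$. If it is early and follows exactly $h$ jobs of agent~2, they are $\alpha_j=0$ and $\beta_j=p_j\sum_{g>h}v_g$. The two bounds then read
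\[
\sum_j\alpha_j\le A_1,\qquad \sum_j\beta_j\le A_2-\sum_hv_hQ_h ,
\]
and we round each kind of charge with respect to its right-hand side.

A state $(j,h,a,b)$, with $0\le a,b\le n^2$, records that the first $j$ jobs of agent~1 and the first $h$ jobs of agent~2 have been handled, with rounded charges summing to $a$ and $b$. For each state we keep a shortest partial schedule. A transition appends the next job of agent~2, or declares job $j+1$ tardy, or appends job $j+1$ provided that it meets its due date. The charges of a transition depend only on $j$ and $h$, so a shorter partial schedule is never worse.

By Lemma~\ref{lem:charge}, some state $(n,k,a,b)$ is reached. Outsourcing a job with largest $\alpha_j$ and a job with largest $\beta_j$ then meets both bounds. If agent~1 has unit weights, we count its tardy jobs exactly, and only the second job has to be outsourced.

For \pr{U}{U}, guess instead the early jobs of agent~2 and take them in EDD order. Omit the charges $\beta_j$, and append a job of agent~2 only if it meets its due date.

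\begin{theorem}
\label{thm:Ualg}
The \pr{U}{C} problem is solvable in $k!\,|I|^{O(1)}$ time up to two jobs, and up to one job if agent~1 has unit weights. The \pr{U}{U} problem is solvable up to one job in $2^k|I|^{O(1)}$ time.
\end{theorem}

\subsection{Intractability of the \pr{U}{C} problem}

We first treat the problem without outsourcing, which is the first open problem of~\cite{HKSTW}.

\begin{theorem}
\label{thm:UChard}
The $1\,\big|\,\sum U^{(1)}_j\le A_1,\ \sum C^{(2)}_j\le A_2\,\big|$ problem, that is, \pr{U}{C} with unit weights, is W[1]-hard with respect to $k$, even if all jobs of agent~2 have the same length. Under ETH it has no $f(k)\,|I|^{o(k)}$-time algorithm.
\end{theorem}

\begin{proof}
We reduce from $k$-\textsc{Sum}. Each job of agent~2 will take the place of one tardy job. Agent~2 prefers these places to be early, while agent~1 needs to drop long jobs, which come later.

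\emph{Spacing the numbers.} Let $N=\max_h|X_h|$ and $K=10kz$. Add $(i-1)K$ to the $i$-th smallest element of each set, add the set $\{0,K,\dots,kNK\}$, and change the target to $z+kNK$. Considering sums modulo $K$ shows that the answer is unchanged. We reuse $k$, $z$ and $X_h$ for the new instance. Now consecutive elements of a set differ by at least $K$ and at most $1.1K$, the minima of the sets sum to less than $z$, and $z/K$ is polynomially bounded.

\emph{Construction.} Put
\[
M=kz+1,\qquad \Gamma=k(kM+z),\qquad q=\Gamma+1,\qquad S=kq,\qquad L=0.8\,SK\ge8kq .
\]
Agent~2 has $k$ jobs of length $q$. The jobs of agent~1 form a list, and $c(j)$ denotes the total length of the list up to and including $j$. The list consists of \emph{segments} $1,\dots,k+1$.

For $h\le k$, segment $h$ contains, for each $x\in X_h$ in increasing order, a \emph{guard} followed by the \emph{option} $(h,x)$. This option has length $L+hM+x$, so any $t\le k$ options have total length in $[tL,tL+\Gamma]$. The first guard of the segment has length $1$. The guard between options $(h,x)$ and $(h,x')$ has length $S(x'-x)-(L+hM+x)$, which lies between $1$ and $L/2$. Consequently there is a number $b_h$ such that the guard of each option $(h,x)$ has $c$-value $b_h+Sx$. Put
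\[
B_h=b_h-(h-1)L+hq,\qquad Z=kL+M\frac{k(k+1)}2+z,\qquad A_1=k,\qquad A_2=Sz+\sum_{h=1}^kB_h .
\]
Here $A_2\ge0$, and $A_2/L$ is polynomially bounded. Segment $k+1$ consists of $\lfloor2A_2/L\rfloor+1$ guards of length $L/2$.

The \emph{nominal due date} of a job $j$ in segment $h$ is $c(j)-(h-1)(L-q)$, except that for the last guard of the list it is $c(j)-Z+kq$. The due date of a job is the least nominal due date among itself and all later jobs. Thus the list is in EDD order.

\emph{From a solution to a schedule.} Let $x_h\in X_h$ sum to $z$. Run the list with each option $(h,x_h)$ replaced by a job of agent~2, and put these $k$ options last. Each replacement saves at least $L-q$ time, and together they save $Z-kq$. So all other jobs of agent~1 meet their nominal due dates. They also meet the nominal due dates of all later jobs, since that of an option exceeds that of its guard. The $h$-th job of agent~2 completes by $B_h+Sx_h$. Hence both bounds are met.

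\emph{From a schedule to a solution.} Take a feasible schedule whose early jobs are in list order. They complete by the last due date, so the tardy jobs have total length at least $Z-kq\ge kL-kq$. There are at most $k$ tardy jobs. If fewer than $k$ of them were options, their length would be at most $kL-L/2+\Gamma<kL-kq$. So exactly $k$ options are tardy, and all guards are early.

Segment $k+1$ is longer than $A_2$, so all jobs of agent~2 precede the last guard. The due date of that guard now shows that the tardy options have total length at least $Z$.

Consider a guard $j$ in segment $h\le k$. Suppose that $t$ tardy options precede it in the list, and $s$ jobs of agent~2 precede it in the schedule. Since it is early, $c(j)-tL-\Gamma+sq\le c(j)-(h-1)(L-q)$, that is,
\begin{equation}
\label{eq:guard}
(s-h+1)\,q\le(t-h+1)\,L+\Gamma .
\end{equation}
As $L>\Gamma+kq$, this forces $t\ge h-1$. Applied to the first guard of each segment, it shows that the $h$-th tardy option lies in one of the first $h$ segments. If for some $h$ it lay before segment $h$, the tardy options would have length at most $Z-z-M+kz<Z$. Hence they are $(1,x_1),\dots,(k,x_k)$ for some $x_h\in X_h$, and $\sum_hx_h\ge z$.

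The guard of $(h,x_h)$ has $t=h-1$. Then~\eqref{eq:guard} and $q>\Gamma$ give $s\le h-1$. So the $h$-th job of agent~2 follows this guard, and completes no earlier than $B_h+Sx_h-\Gamma$. Summing over $h$ gives $S\sum_hx_h\le Sz+k\Gamma<S(z+1)$. Therefore $\sum_hx_h=z$.

The reduction takes polynomial time and raises the parameter by one, which proves both claims. \qed
\end{proof}

With weights we can add a second obstacle, such that one outsourced job cannot remove both.

\begin{theorem}
\label{thm:UChard2}
The \pr{U}{C} problem is W[1]-hard up to one job.
\end{theorem}

\begin{proof}
Given a $k$-\textsc{Sum} instance, build the instance of Theorem~\ref{thm:UChard}, and let $\Theta-1$ be the total length of all its jobs. Call its jobs of agent~1 \emph{old}. Since \textsc{Partition} is NP-complete, we can also compute in polynomial time a \textsc{Partition} instance $y_1,\dots,y_N$, of sum $2y$, with the same answer. Give the old jobs weight $y+1$. Give agent~1 a \emph{new} job for each $y_i$, with length $\Theta y_i$, weight $y_i$ and due date $\Theta(y+1)-1$. Set $A_1=k(y+1)+y$ and keep $A_2$.

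For a yes-instance, run the old schedule, then one half of the new jobs, and then the other half. This is feasible.

Conversely, a $1$-feasible schedule has at most $k$ tardy old jobs. Suppose that at most $k$ old jobs are tardy or outsourced. Deleting the new jobs and appending the outsourced old job, if any, then gives a feasible schedule of the old instance. Otherwise, $k$ old jobs are tardy and the outsourced job is old. Then the tardy new jobs weigh at most $y$. So do the early new jobs, by their due date, and this solves the \textsc{Partition} instance. In both cases the answer is yes. \qed
\end{proof}

\subsection{The \pr{U}{E} problem}

\begin{theorem}
\label{thm:UE}
The \pr{U}{E} problem is solvable up to $k+1$ jobs in $2^k|I|^{O(1)}$ time, and for every fixed $k\ge1$ it is NP-hard up to $k$ jobs. If agent~1 has unit weights, the same holds with $k$ and $k-1$ in place of $k+1$ and $k$.
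\end{theorem}

\begin{proof}
Guess the JIT jobs of agent~2, and put its other jobs last. Cut the JIT intervals out of the time axis, so that each $d_j$ becomes the amount of free time in $(0,d_j]$. This leaves a feasible instance with agent~1 alone. The dynamic program of Theorem~\ref{thm:Ualg} solves it up to one job, and exactly for unit weights. Reinsert the intervals and outsource the at most $k$ jobs that they interrupt.

For hardness, create $k$ blocks as in Lemma~\ref{lem:block}, the first at $0$ and each further one at the end of the previous one. The jobs of agent~1 in a block are due at its end. Take unit weights, $A_1=0$ and $A_2=k$. A yes-instance of \textsc{Partition} gives a feasible instance. For a no-instance, a job of every block must be outsourced.

In the weighted case, give these jobs of agent~1 weight $z+1$ and set $A_1=z$, so that still none of them may be tardy. Let $t$ be the end of the last block. Add jobs of agent~1 with lengths $(t+1)x_i$, weights $x_i$ and due date $t+(t+1)z$. A yes-instance remains feasible. For a no-instance, the early added jobs weigh at most $z-1$, so one of the added jobs must be outsourced as well. \qed
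\end{proof}

\section{Weighted Number of Just-in-Time Jobs}
\label{sec:E}

The problems \pr{E}{U} and \pr{E}{E} can be solved exactly in $2^k|I|^{O(1)}$ time~\cite{HKSTW}. It remains to treat \pr{E}{C}, whose parameterized complexity is the second open problem of that paper.

\subsection{Intractability of the \pr{E}{C} problem}

\begin{theorem}
\label{thm:EChard}
The $1\,\big|\,\sum w^{(1)}_jE^{(1)}_j\ge A_1,\ \sum C^{(2)}_j\le A_2\,\big|$ problem, that is, \pr{E}{C} with unit weights for agent~2, is W[1]-hard with respect to $k$. Under ETH it has no $f(k)\,|I|^{o(k)}$-time algorithm.
\end{theorem}

\begin{proof}
Given a $k$-\textsc{Sum} instance, put $L=k+1$, $S=L(z+1)$, $q_h=h$ and $A_2=Lz+\sum_h(hS+h)$. We describe each job of agent~1 by the interval it occupies when it is JIT. For each $h$ and $x\in X_h$ there is an \emph{option} $(h,x)$, with interval $(hS+Lx,\,hS+Lx+h]$ and weight $z+1-x$. These intervals lie in $(0,A_2]$ and are separated by gaps. For each maximal uncovered subinterval of $(0,A_2]$ there is a \emph{filler} job, with that interval and weight $k(z+1)$. Choose $A_1$ so that the jobs that are not JIT may weigh at most $k(z+1)-z$.

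If $x_h\in X_h$ sum to $z$, run each $J^{(2)}_h$ in the interval of $(h,x_h)$, put these options last, and run all other jobs of agent~1 JIT. Both bounds hold with equality.

Conversely, in a feasible schedule all fillers are JIT, and all jobs of agent~2 complete by $A_2$. Thus $J^{(2)}_h$ runs inside the interval of an option $(g,x)$, where $g\ge h$ because of its length. If $g>h$ for some $h$, the cost of agent~2 is at least $S+\sum_h(hS+h)>A_2$. So each $J^{(2)}_h$ occupies the interval of an option $(h,x_h)$, and the bound $A_2$ gives $\sum_hx_h\le z$. These $k$ options are not JIT, so the bound $A_1$ gives $\sum_hx_h\ge z$. \qed
\end{proof}

\subsection{An FPT algorithm up to one job for \pr{E}{C}}

Guess the order of the jobs of agent~2. Number the jobs of agent~1 in EDD order, and add dummy jobs $0$ and $n+1$ of length zero, with $d_0=0$ and $d_{n+1}=\infty$. Jobs of agent~1 that are not JIT go last and are charged their weight. The budget for these charges is $\sum_jw_j-A_1$, and we round them as in Lemma~\ref{lem:charge}.

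A state $(j,h,a)$, with $0\le a\le n^2$, records that job $j$ is JIT, that $h$ jobs of agent~2 precede it, and that the rounded charges of jobs $1,\dots,j$ sum to $a$. For each state we keep the least cost of these $h$ jobs of agent~2. A transition chooses the next JIT job $j'>j$ and a number $h'\ge h$ with $d_j+Q_{h'}-Q_h\le d_{j'}-p_{j'}$. It runs $J^{(2)}_{h+1},\dots,J^{(2)}_{h'}$ consecutively from time $d_j$, and adds the rounded charges of the jobs strictly between $j$ and $j'$. This is essentially the recursion of~\cite[Section~5.1]{HKSTW}, with rounded charges in place of the number of JIT jobs.

Starting from $(0,0,0)$, some state $(n+1,k,a)$ is reached with cost at most $A_2$. By Lemma~\ref{lem:charge}, outsourcing a heaviest charged job meets the bound of agent~1.

\begin{theorem}
\label{thm:EC}
The \pr{E}{C} problem is solvable up to one job in $k!\,|I|^{O(1)}$ time.
\end{theorem}

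\section{Conclusions and Open Problems}

Table~\ref{tab} summarizes our results. Whenever the small agent has criterion $C$ or $U$, outsourcing two jobs of the large agent restores fixed-parameter tractability, for arbitrary weights and processing times. When only the small agent has the JIT criterion, the number of jobs needed grows linearly with $k$.

\begin{table}[h!]
\centering
\renewcommand{\arraystretch}{1.5}
\setlength{\tabcolsep}{8pt}
\begin{tabular}{|c|c|c|c|}
\hline
 & Agent 2: $C$ & Agent 2: $U$ & Agent 2: $E$\\
\hline
Agent 1: $C$ & $1$ (Th.~\ref{thm:CC}) & $1$ (Th.~\ref{thm:CU}) & between $\lceil k/2\rceil$ and $k$ (Th.~\ref{thm:CE})\\
\hline
Agent 1: $U$ & $2$ (Th.~\ref{thm:Ualg}, \ref{thm:UChard2}) & $1$ (Th.~\ref{thm:Ualg}) & $k+1$ (Th.~\ref{thm:UE})\\
\hline
Agent 1: $E$ & $1$ (Th.~\ref{thm:EChard}, \ref{thm:EC}) & $0$ \cite{HKSTW} & $0$ \cite{HKSTW}\\
\hline
\end{tabular}
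\medskip
\caption{The least number of outsourced jobs that permits an FPT algorithm. The lower bounds for \pr{U}{C} and \pr{E}{C} assume FPT${}\neq{}$W[1], and the others assume P${}\neq{}$NP.}
\label{tab}
\end{table}

We leave three questions open.
\begin{enumerate}
\item What is the exact number for \pr{C}{E}? Our two bounds agree only for $k=1$.
\item Does a constant number suffice for \pr{C}{E} when agent~1 has unit weights? The reduction in Theorem~\ref{thm:CE} uses weights of very different sizes.
\item The MILP of Section~\ref{sec:CU} has a number of integer variables that grows rapidly with $k$. Can \pr{C}{U} be solved up to one job in $2^{O(k)}|I|^{O(1)}$ time?
\end{enumerate}

\end{document}
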